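# Low Rank Matrix Completion from Adversarial Patterns in Smoothed Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In low rank matrix completion, we see the entries of a rank-$k$ matrix $M=UV^\top\in\mathbb R^{m\times n}$ on a set $\Omega$ and must compute the others. Gu, Song, Yin and Zhang [GSYZ24] showed that alternating minimization does this in nearly linear time, even with inexact updates, when $\Omega$ is uniformly random. In applications, $\Omega$ is neither uniform nor independent of $M$, and the worst-case problem is NP-hard.

We show that a small perturbation of the factors makes the problem tractable. An adversary chooses bounded factors together with the pattern $\Omega$, and then Gaussian noise of size $\rho$ is added to the factors. We give a polynomial time algorithm that computes, to any accuracy, every entry that $\Omega$ determines for generic matrices of rank $K=\mathrm{poly}(k,1/\rho,\log(m+n))$. In particular, it recovers all of $M$ from every $K$-connected pattern. Moreover, under any unknown sampling distribution chosen before the perturbation, $O(K(m+n))$ samples suffice to predict 99% of future entries to any accuracy. The main tool is a uniqueness proof that uses one round of alternating minimization and can be carried out inside a semidefinite program.

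## 1 Introduction

Matrix completion asks us to recover a low rank matrix from a few of its entries. When the matrix is incoherent and the entries are sampled uniformly, the problem is well understood. Convex relaxation [CR09] and alternating minimization [JNS13] both succeed. Gu, Song, Yin and Zhang [GSYZ24] brought this theory closer to practice by allowing approximate updates, which gave a nearly linear running time.

A larger gap lies in the sampling model. As [GSYZ24] point out, without uniform and independent samples the known guarantees for the method need extra assumptions and concern only critical points. Yet users rate the movies that they expect to like. Real patterns depend on the hidden factors, and many entries have no chance of being seen.

Some restriction is needed, since finding a rank-three completion is NP-hard [P96]. Under a conjecture on graph coloring, hardness persists for incoherent matrices [HMRW14]. We ask whether such hardness survives a small perturbation, in the sense of smoothed analysis [ST04]. We show that it does not, once the pattern has polynomial redundancy.

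**Theorem 1.1** (Informal version of Theorems 4.1 and 4.2). *Let $N=m+n$ and $\rho\in(0,1]$. Let $\overline U\in\mathbb R^{m\times k}$ and $\overline V\in\mathbb R^{n\times k}$ be arbitrary, with rows of norm at most one. Obtain $U,V$ by adding independent $\mathcal N(0,\rho^2)$ noise to every entry, and let $M=UV^\top$. For some $K=\mathrm{poly}(k,1/\rho,\log N)$, each task below can be done with high probability, to accuracy $\epsilon$, in time $\mathrm{poly}(N,K,\log(1/\epsilon))$.*

1. *From any pattern $\Omega$, compute every entry of $M$ that $\Omega$ determines for generic matrices of rank $K$.*
2. *From any $K$-vertex-connected pattern $\Omega$, compute all of $M$.*
3. *From $O(KN)$ entries drawn from any unknown distribution $\mathcal D$, compute $M$ on a set of $\mathcal D$-measure $0.99$.*

*The pattern $\Omega$ and the distribution $\mathcal D$ may depend arbitrarily on $\overline U$ and $\overline V$.*

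For example, the adversary may reveal only the largest entries in each row of $\overline U\,\overline V^\top$. No algorithm can compute an entry that $\Omega$ leaves undetermined at rank $k$. So Part 1 is optimal for every pattern, up to replacing $k$ by $K$.

**Roadmap.** Section 2 discusses earlier work, and Section 3 defines the model. Section 4 explains the ideas and states the formal results. Section 5 lists open questions. The appendix contains the proofs.

## 2 Related Work

Under uniform sampling, the sample complexity and running time of [JNS13, GSYZ24] have been improved several times [KLLST23, AV25, CLY26], and the optimal sample complexity is now known [H26]. The semi-random model [CG18, KLLST24] allows non-uniform sampling, but every entry must still be revealed with some minimum probability.

For fixed patterns, Bhojanapalli and Jain [BJ14] prove exact recovery on $d$-regular graphs with second singular value $O(\sqrt d)$. They assume that every $d$ rows of each factor are nearly isotropic. Other sufficient conditions appear in [LLY17, LMSH23]. Norm-based methods give approximate recovery for general distributions or patterns [SS05, C20], but the number of samples grows as the error shrinks. Agarwal, Dahleh, Shah and Shen [ADSS23] allow the pattern to depend on the hidden factors. Their method needs a fully observed block for each target entry, and a sparse pattern need not contain even a $2\times2$ block.

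Rigidity theory describes which entries a pattern determines [SC10, KTT15]. Garamvölgyi, Jackson, Jordán and Villányi [GJJV25] prove that every $O(k^3)$-connected pattern determines a generic rank-$k$ matrix, but they give no efficient algorithm. Semidefinite hierarchies complete rank-one matrices from every connected pattern [CD21], and rank-two matrices from certain special patterns [C25].

We borrow three standard tools. Imposing the pseudorandom properties of the true solution on the variables of a sum-of-squares program is an idea from robust statistics [HL18, KSS18]. We use recursive spectral partitioning [KVV04], and we take the language of bodies and bars from rigidity theory [T84].

## 3 Preliminary

**Notations.** Let $N=m+n$, and let logarithms be in base two. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{avg}$ for a uniform average. The vectors $u_i,v_j\in\mathbb R^k$ are the rows of $U,V$. We view a set of positions as a bipartite graph whose $N$ vertices are the rows and columns.

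### 3.1 The Model

Our proofs work in a model more general than Gaussian perturbation.

**Assumption 3.1.** We have $M=UV^\top$, where $u_1,\dots,u_m,v_1,\dots,v_n$ are independent random vectors of norm at most one, and
$$\mathbb E[u_iu_i^\top]\succeq\sigma^2I,\qquad \mathbb E[v_jv_j^\top]\succeq\sigma^2I\qquad\text{for all } i,j.$$

The $N$ distributions may all differ. The algorithm knows only $k$ and $\sigma$. The pattern is fixed before the vectors are drawn, with full knowledge of their distributions.

### 3.2 Background on Identifiability

**Definition 3.2** (Closure). Fix vectors $p_i,q_j\in\mathbb R^K$ with algebraically independent coordinates. A *stress* is a matrix $Y\in\mathbb R^{m\times n}$ such that $\sum_jY_{ij}q_j=0$ for every $i$ and $\sum_iY_{ij}p_i=0$ for every $j$. The *closure* $\mathrm{cl}_K(\Omega)$ consists of $\Omega$ and all positions $e$ for which some stress supported on $\Omega\cup\{e\}$ has $Y_e\ne0$.

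By [KTT15], $\mathrm{cl}_K(\Omega)$ is exactly the set of entries of a generic rank-$K$ matrix that its entries on $\Omega$ determine up to finitely many values.

## 4 Technical Overview

The analyses in [JNS13, GSYZ24] use the fact that the neighbors of every row have nearly the same Gram matrix $\operatorname{avg}v_jv_j^\top$. In our model these matrices can be far apart, so the spectral initialization is biased.

Nuclear norm minimization also fails. Take $m=n$ and $k=1$. Let $u_i=v_i=1/2$ on the first half of the indices and $u_i=v_i=1$ on the second half. Hide only the lower right block. Then $M$ has nuclear norm $5n/8$, while filling that block with $1/4$ gives nuclear norm $n/2$.

### 4.1 Dual Vectors

Define the *dual vectors* and the associated matrices
$$\varphi_i:=\mathbb E[u_iu_i^\top]^{-1}u_i,\qquad \psi_j:=\mathbb E[v_jv_j^\top]^{-1}v_j,\qquad Q_i:=u_i\varphi_i^\top,\qquad P_j:=\psi_jv_j^\top.$$
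Whatever the distributions are, $\mathbb E[P_j]=\mathbb E[Q_i]=I$. So these matrices average to nearly $I$ over every large neighborhood.

Suppose that $\Omega$ is an expander and that $\hat U\hat V^\top$ agrees with $M$ on $\Omega$. Suppose also that $\hat V$ has dual vectors $\hat\psi_j$ with the same averaging properties. For any $k\times k$ matrix $G$, the errors $x_i=\hat u_i-Gu_i$ and $z_j=v_j-G^\top\hat v_j$ satisfy
$$\langle x_i,\hat v_j\rangle=\langle u_i,z_j\rangle\qquad\text{for }(i,j)\in\Omega.$$
This equation is exact, and it is linear in the errors however large they are. We average it against $\hat\psi_j$ along each row and against $\varphi_i$ along each column. These are the two half-steps of alternating minimization, with dual vectors in place of inverse Gram matrices.

After these two steps, the local averages of $x_i\varphi_i^\top$ are nearly fixed by the ordinary random walk on $\Omega$. Expansion makes them nearly constant, and the choice of $G$ makes the constant zero. Each approximation loses only a small multiple of the error itself, so the error vanishes.

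### 4.2 From Uniqueness to an Algorithm

We cannot compute the true dual vectors, since each unknown distribution is sampled only once. However, the argument works for any $\hat\psi_j$ with the averaging properties, and $\varphi_i$ appears only in the analysis. We therefore make $\hat u_i,\hat v_j,\hat\psi_j$ variables and impose the averaging properties as constraints. The argument uses only the triangle inequality and operator norm bounds, so it applies to every solution of a constant-degree sum-of-squares relaxation.

### 4.3 From Expanders to All Patterns

We call a recovered submatrix a *body*. Bodies can be joined by sparse matchings, so we also solve networks that expand after the bodies are contracted. A combinatorial procedure, which looks only at $\Omega$, finds the next network to solve. When it finds none, we peel the pattern apart and show that no missing entry is determined at rank $K$.

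> **Algorithm 1** (Completion from an arbitrary pattern)
>
> 1. Compute from $\Omega$ the list of moves described in Section D.
> 2. Set $\Lambda\gets\Omega$ and $\eta\gets\epsilon N^{-C_3N^2}$, for a large constant $C_3$. Read values $\widetilde M_{ij}$ within $\eta$ of $M_{ij}$ on $\Omega$.
> 3. Process the moves in order. If a move adds positions to $\Lambda$, first do the following.
>    - Solve the program of Definition B.1 to obtain a functional $\widetilde{\mathbb E}$.
>    - At each new position, set $\widetilde M_{ij}\gets\widetilde{\mathbb E}\langle\hat u_i,\hat v_j\rangle$, rounded to a multiple of $\eta$.
>    - Set $\eta\gets N^{C_3}\eta$.
> 4. Return $\widetilde M$ on $\Lambda$.

### 4.4 Putting Things Together

Below, $C$ is a sufficiently large absolute constant.

**Theorem 4.1** (Main result, formal version of Parts 1 and 2 of Theorem 1.1). *Let $M$ satisfy Assumption 3.1, let $\Omega$ be any fixed pattern, and let $\epsilon\in(0,1)$. Let $K\ge(2k\log N/\sigma)^C$ be an integer. Algorithm 1 runs in time $\mathrm{poly}(N,\log(1/\epsilon))$ and returns values $\widetilde M$ on a set $\Lambda$ such that:*

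- *$\mathrm{cl}_K(\Omega)\subseteq\Lambda$;*
- *if $\Omega$ is $K$-vertex-connected, then $\Lambda=[m]\times[n]$;*
- *with probability at least $1-N^{-10}$, $|\widetilde M_{ij}-M_{ij}|\le\epsilon$ for all $(i,j)\in\Lambda$.*

Algorithm 1 reads $O(N^2\log N+\log(1/\epsilon))$ bits of each observed entry. For prediction, the errors do not compound, and we can tolerate noise.

**Theorem 4.2** (Formal version of Part 3 of Theorem 1.1). *Let $M$ satisfy Assumption 3.1, let $\mathcal D$ be any fixed distribution on positions, and let $\alpha,\eta\in(0,1)$. Let $K=(2k\log N/\sigma)^C$. There is an algorithm that receives $T=O(KN/\alpha)$ independent positions from $\mathcal D$, each with an arbitrary value within $\eta$ of the true entry. It runs in time $\mathrm{poly}(T,\log(1/\eta))$, and with probability at least $1-N^{-10}$ its output satisfies*
$$\Pr_{(i,j)\sim\mathcal D}\big[\,|\widetilde M_{ij}-M_{ij}|>K\eta/\alpha\,\big]\le\alpha.$$

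The sample size in Theorem 4.2 does not depend on $\eta$.

The form of $K$ in Theorem 4.1 is necessary up to the exponent. We need $K\ge k$ by Section 3.2. To see the other parameters, take $k=1$ and $\sigma^2\le1/2$. Let each $u_i$ be a random sign, and let $v_j$ be $1$ with probability $\sigma^2$ and $0$ otherwise. Reveal $K$ entries of the first row and all of every other row. For large $m,n$ the closure is everything, but the first row shows only zeros with probability $(1-\sigma^2)^K$. Hence $K$ must be at least of order $\sigma^{-2}\log N$.

**Comparison with [GSYZ24].** Under uniform sampling, their algorithm is much faster, and we have not optimized the exponent $C$. Our results apply to patterns with no randomness, no expansion and no regularity, which may be strongly correlated with the matrix.

## 5 Conclusion

We have shown that a small amount of randomness in the factors can replace all randomness in the sampling. Three questions remain open. Can the running time be made nearly linear? For Gaussian perturbations, can the dependence of $K$ on $1/\rho$ be made logarithmic? What is possible when the pattern may also depend on the perturbation?

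# Appendix

**Roadmap.** Section A defines the networks that we solve and proves concentration bounds for them. Section B describes the semidefinite program, and Section C shows that it recovers new entries. Section D plans the moves. Section E proves the main theorems.

## A More Preliminary

We use the parameters
$$L:=\lceil 2k\log N/\sigma\rceil,\qquad \gamma:=c_0/\log^2N,\qquad \delta:=L^{-C_1},\qquad d:=L^{C_2}.$$
Lemma D.1 fixes the small constant $c_0$. Section C fixes the integer $C_1$, and then the integer $C_2$ is chosen large enough. The exponents hidden in $L^{O(1)}$ in Sections B and C do not depend on $C_1$ or $C_2$. The objects defined next exist only if $d\le N$, so Sections A to C assume this.

### A.1 Bodies and Cores

**Definition A.1** (Body). Let $\Lambda$ be a set of *known* positions. A *body* is a vertex set with at least $d$ rows and at least $d$ columns, such that every position inside it is known.

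**Definition A.2** (Core). Let $E$ be a nonempty multiset of at most $N^4$ known positions, called edges. Partition its rows into *row nodes* and its columns into *column nodes*. Each of the two sides is declared *single*, meaning that each node is one vertex, or *clustered*, meaning that each node lies in a designated body. Let $\deg(a)$ be the number of edges at node $a$.

Let $\mathsf R$, $\mathsf C$ and $\mathsf J$ be the orthogonal projections on $\mathbb R^E$ that average over each row node, over each column node, and over all of $E$. We call $E$ a *core* if:

1. each node $a$ has at most $\deg(a)/d$ edges to any one vertex of the opposite side;
2. on a clustered side, each vertex of a node $a$ meets at most $\deg(a)/d$ edges;
3. $\|\mathsf R\mathsf C-\mathsf J\|\le1-\gamma$.

A core is *plain* if both sides are single. Its *rectangle* is the product of its row set and its column set.

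We regard $u,v,\varphi,\psi,P,Q$ as functions on $E$ and multiply functions pointwise. A scalar function also denotes the operator that multiplies by it. We call $f$ a *row function* if $\mathsf Rf=f$, and a *column function* if $\mathsf Cf=f$.

### A.2 Probability Tools

**Lemma A.3** (Matrix Bernstein, [T12, Theorem 1.6]). *Let $Z_j$ be independent mean-zero $r\times r$ matrices with $\|Z_j\|\le a$. Suppose that $\|\sum_j\mathbb E Z_jZ_j^\top\|$ and $\|\sum_j\mathbb E Z_j^\top Z_j\|$ are at most $\nu$. Then*
$$\Pr\Big[\Big\|\sum_jZ_j\Big\|\ge t\Big]\le2r\exp\Big(-\frac{t^2/2}{\nu+at/3}\Big).$$

Call a set $S$ of rows *spanning* if $\operatorname{avg}_{i\in S}u_iu_i^\top\succeq\frac{\sigma^2}{2}I$, and define spanning sets of columns in the same way. By Lemma A.3, this average is within $O(\log N/\sqrt{|S|})$ of its mean with probability $1-N^{-20}$. So a fixed set of size at least $d$ is spanning with that probability.

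**Lemma A.4** (Balance). *For a fixed core, the following holds with probability at least $1-N^{-20}$. Let $\theta$ be any entry of $P-I$ times any monomial of degree at most two in the entries of $u$.*

- *Part 1. $\|\mathsf R\theta\mathsf R\|\le\delta/2$ and $\|\mathsf R\theta\mathsf C\mathsf R\|\le\delta/2$.*
- *Part 2. If the columns are clustered, then $\|\mathsf A\theta\mathsf A'\|\le\delta/2$ for all $\mathsf A,\mathsf A'\in\{\mathsf R,\mathsf C\}$.*

*The same holds with the sides exchanged, and with $Q,v$ in place of $P,u$. We then call the core balanced.*

*Proof.* Condition on $U$. Let $\mathsf D_j$ be the coordinate projection onto the edges at column $j$. The operator $\mathsf R\mathsf D_j\mathsf R$ scales the value at each row node by the fraction of its edges that meet $j$. So Condition 1 of Definition A.2 gives $\|\mathsf D_j\mathsf R\|^2\le1/d$. If the columns are clustered, Condition 2 gives $\|\mathsf D_j\mathsf C\|^2\le1/d$.

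Let $\mathsf A,\mathsf A'$ be orthogonal projections that satisfy this bound for all $j$. Let $\mathsf T_j=\mathsf D_j\mathsf T_j\mathsf D_j$ be independent mean-zero operators of norm at most $L^2$. Then $\|\mathsf A\mathsf T_j\mathsf A'\|\le L^2/d$, and
$$\sum_j\mathsf A\mathsf T_j\mathsf A'\mathsf T_j^\top\mathsf A\preceq\frac{L^4}{d}\sum_j\mathsf A\mathsf D_j\mathsf A\preceq\frac{L^4}{d}I,$$
where the first step uses $\|\mathsf D_j\mathsf A'\mathsf D_j\|\le1/d$ and the second uses $\sum_j\mathsf D_j=I$. The other variance term obeys the same bound. By Lemma A.3, with probability $1-N^{-30}$,
$$\Big\|\mathsf A\Big(\sum_j\mathsf T_j\Big)\mathsf A'\Big\|\le O(L^2\log N/\sqrt d)\le\delta/2.$$

We have $\mathbb E[P_j]=I$ and $|\theta|\le1+\sigma^{-2}\le L^2$. The choice $\mathsf T_j=\theta\mathsf D_j$ therefore proves Part 2 and the first bound of Part 1. For clustered columns, the second bound of Part 1 follows from Part 2. For single columns, $\mathsf C$ commutes with $\mathsf D_j$, and we take $\mathsf T_j=\theta\mathsf D_j\mathsf C$. The exchanged statement is symmetric, and there are $O(k^4)$ bounds in total. ∎

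## B The Semidefinite Program

Let $D$ be a large absolute constant. A *pseudo-expectation* is a linear functional $\widetilde{\mathbb E}$ on polynomials of degree at most $2D$, with $\widetilde{\mathbb E}[1]=1$ and $\widetilde{\mathbb E}[f^2]\ge0$. For a matrix $f$ of polynomials of degree at most $D$, let
$$|f|_\sim:=\widetilde{\mathbb E}\big[\|f\|_F^2\big]^{1/2}.$$
This seminorm comes from a semi-inner product, so the Cauchy–Schwarz inequality holds. In particular, $|\widetilde{\mathbb E}f|\le|f|_\sim$ for scalar $f$.

For a matrix $T$ of polynomials, the *constraint* $\|T\|\le t$ means that $|Tf|_\sim\le t|f|_\sim$ for all vectors $f$ of polynomials of degree at most $D-\deg T$. This is a linear matrix inequality in $\widetilde{\mathbb E}$. Scalar constraints are the $1\times1$ case.

**Definition B.1** (The program). The input is a set $\Lambda$, values $\widetilde M$ on $\Lambda$, a tolerance $\eta\in(0,1]$, at most $N+1$ bodies, and possibly a core. The variables are vectors $\hat u_i,\hat v_j,\hat\psi_j\in\mathbb R^k$, and two $k\times k$ matrices $A_b,A'_b$ for each body $b$. Let $\hat P_j:=\hat\psi_j\hat v_j^\top$. Find a pseudo-expectation that satisfies these constraints.

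1. $|y|\le L^2$ for every scalar variable $y$.
2. $|\langle\hat u_i,\hat v_j\rangle-\widetilde M_{ij}|\le2\eta$ for every $(i,j)\in\Lambda$.
3. For every body $b$, each entry of $A_b\operatorname{avg}_{i\in b}\hat u_i\hat u_i^\top-I$ and of $A'_b\operatorname{avg}_{j\in b}\hat v_j\hat v_j^\top-I$ has absolute value at most $\eta$.
4. If a plain core is given, then $\|\mathsf R\theta\mathsf R\|\le\delta$ and $\|\mathsf R\theta\mathsf C\mathsf R\|\le\delta$ for every entry $\theta$ of $\hat P-I$.

The input is *valid* if $|\widetilde M_{ij}-M_{ij}|\le\eta$ on $\Lambda$, both sides of every body are spanning, and the core, if given, is balanced.

**Lemma B.2.** *On a valid input, a feasible pseudo-expectation can be found in time $\mathrm{poly}(N,\log(1/\eta))$.*

*Proof.* The program has polynomial size, and Constraint 1 bounds all moments by $L^{4D}$.

Consider the point with $(\hat u,\hat v,\hat\psi)=(u,v,\psi)$ and with $A_b,A_b'$ equal to the true inverses. It satisfies every constraint with half of the stated bound. So every point of a cube of side $\eta/N^{O(1)}$ around it satisfies every constraint with three quarters of the bound.

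Take the uniform distribution on this cube. Products of rescaled Legendre polynomials are orthonormal for it, and those of degree at most $D$ have coefficients of size at most $(N/\eta)^{O(1)}$. Hence its moment matrix has least eigenvalue at least $(\eta/N)^{O(1)}$. Because of the slack, the matrix of every constraint has such a lower bound too.

Thus the feasible region contains a ball of radius $(\eta/N)^{O(1)}$ inside the hyperplane $\widetilde{\mathbb E}[1]=1$. The ellipsoid method [GLS88] then finds an exactly feasible rational point in the stated time. ∎

Fix a feasible $\widetilde{\mathbb E}$. Call a polynomial $p$ *$t$-bounded* if $|pf|_\sim\le t|f|_\sim$ for all $f$ of degree at most $D-c$, for an absolute constant $c$. Bounds add under sums and multiply under products. The loss $c$ adds under products and does not grow under sums. The proofs below multiply only a fixed number of times, so a fixed $D$ keeps every degree in range.

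We write $p\doteq q$ if every entry of $p-q$ is $L^{O(1)}\eta$-bounded. This relation is preserved by averaging and by multiplication with $L^{O(1)}$-bounded polynomials. Define
$$\Delta_{ij}:=\langle\hat u_i,\hat v_j\rangle-\langle u_i,v_j\rangle.$$
On a valid input, $\Delta_{ij}\doteq0$ for all $(i,j)\in\Lambda$.

For a function $f$ on $E$ whose values are matrices of polynomials, let $\|f\|_\sim^2:=\operatorname{avg}_{e\in E}|f_e|_\sim^2$.

**Fact B.3.** *Let $f$ take values of size at most $k\times k$.*

- *Part 1. For a real operator $\mathsf A$ on $\mathbb R^E$, applied entrywise, $\|\mathsf Af\|_\sim\le\|\mathsf A\|\,\|f\|_\sim$.*
- *Part 2. If the values of $g$ have $L^{O(1)}$-bounded entries and size at most $k\times k$, then multiplying $f$ by $g$ increases $\|f\|_\sim$ by a factor of at most $L^{O(1)}$.*
- *Part 3. If $f$ is a column function, then $\|f-\mathsf Jf\|_\sim\le\gamma^{-1}\|f-\mathsf C\mathsf Rf\|_\sim$.*

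*Proof.* For Part 1, expand the values of $f$ in an orthonormal basis for the semi-inner product. Part 2 follows from the definition of boundedness and $k\le L$. For Part 3, let $f_0=f-\mathsf Jf$. Then $f-\mathsf C\mathsf Rf=f_0-\mathsf C(\mathsf R\mathsf C-\mathsf J)f_0$, which has seminorm at least $\gamma\|f_0\|_\sim$. ∎

## C Recovering New Entries

Throughout this section, the input is valid and $\widetilde{\mathbb E}$ is feasible.

### C.1 Plain Cores

**Lemma C.1.** *Suppose the core is plain. There are polynomial vectors $x_i,z_j$ such that*
$$\Delta_{ij}=\langle x_i,\hat v_j\rangle-\langle u_i,z_j\rangle\tag{1}$$
*on its whole rectangle, and $\|x\|_\sim+\|z\|_\sim\le L^{O(1)}\eta$. In particular, $|\Delta_{ij}|_\sim\le N^{O(1)}\eta$ on the rectangle.*

*Proof.* By balance, each entry of $\mathsf JQ-I$ has absolute value at most $\delta$, so $\mathsf JQ$ is invertible. Define
$$G:=\mathsf J(\hat u\varphi^\top)(\mathsf JQ)^{-1},\qquad x_i:=\hat u_i-Gu_i,\qquad z_j:=v_j-G^\top\hat v_j.$$
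Expanding the right-hand side of Eq. (1) shows that it holds.

Let $X:=x\varphi^\top$ and $Z:=\hat\psi z^\top$. Then $X$ is a row function, $Z$ is a column function, and $\mathsf JX=0$ by the choice of $G$. Let $\omega:=\|x\|_\sim+\|z\|_\sim$, so that $\|X\|_\sim,\|Z\|_\sim\le L^{O(1)}\omega$. Write $f\approx g$ if
$$\|f-g\|_\sim\le L^{O(1)}(\delta\omega+\eta).$$

**The two half-steps.** On $E$ we have $\Delta\doteq0$. Multiplying Eq. (1) by $\hat\psi$, and separately by $\varphi$, gives
$$\hat Px\approx Zu,\qquad Q^\top z\approx X^\top\hat v.$$
Apply $\mathsf R$ to the first relation and $\mathsf C$ to the second. Constraint 4 gives $\mathsf R(\hat Px)\approx x$, and balance gives $\mathsf C(Q^\top z)\approx z$. Since $u$ is a row function and $\hat v$ is a column function,
$$x\approx(\mathsf RZ)u,\qquad z\approx(\mathsf CX)^\top\hat v.\tag{2}$$
Multiplying by the dual vectors once more gives
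$$X\approx(\mathsf RZ)Q,\qquad Z\approx\hat P(\mathsf CX).\tag{3}$$

**The random walk.** We have
$$\mathsf CX\approx\mathsf C\big((\mathsf RZ)Q\big)\approx\mathsf C\mathsf RZ\approx\mathsf C\mathsf R\big(\hat P(\mathsf CX)\big)\approx\mathsf C\mathsf R\mathsf CX,$$
where the first and third steps follow from Eq. (3). The second step uses $Z=\mathsf CZ$ and the bound $\|\mathsf C\theta\mathsf R\mathsf C\|\le\delta$ for the entries $\theta$ of $Q-I$. The last step uses $X=\mathsf RX$ and the second bound of Constraint 4.

Since $\mathsf J\mathsf CX=0$ and $\gamma^{-1}\le L^{O(1)}$, Part 3 of Fact B.3 gives $\mathsf CX\approx0$. Then Eq. (3) gives $Z\approx0$, and Eq. (2) gives $x\approx0$ and $z\approx0$. That is,
$$\omega\le L^{O(1)}(\delta\omega+\eta).$$
For large $C_1$, the coefficient of $\omega$ on the right is at most $1/2$, so $\omega\le L^{O(1)}\eta$. The last claim follows from Eq. (1) and $|x_i|_\sim,|z_j|_\sim\le\sqrt{|E|}\,\omega$. ∎

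### C.2 Bodies

Inside a body, the variables equal the true factors up to a change of basis.

**Lemma C.2.** *For each body $b$, there are $k\times k$ matrices $G_b,H_b$ with $L^{O(1)}$-bounded entries such that, for all rows $i$ and columns $j$ of $b$,*
$$\hat u_i\doteq G_bu_i,\qquad\hat v_j\doteq H_bv_j,\qquad H_bG_b^\top\doteq I,\qquad G_b^\top H_b\doteq I.$$

*Proof.* All averages are over $b$. Let $H_b:=A_b\operatorname{avg}_i\hat u_iu_i^\top$ and $G_b:=A'_b\operatorname{avg}_j\hat v_jv_j^\top$. Then
$$H_bv_j\doteq A_b\operatorname{avg}_i\hat u_i\hat u_i^\top\hat v_j\doteq\hat v_j,$$
where the first step follows from $\Delta_{ij}\doteq0$ and the second from Constraint 3. Symmetrically, $G_bu_i\doteq\hat u_i$. Hence
$$H_bG_b^\top=A_b\operatorname{avg}_i\hat u_i(G_bu_i)^\top\doteq I.$$

Finally, $u_i^\top(G_b^\top H_b-I)v_j\doteq\Delta_{ij}\doteq0$ inside $b$. Multiply on the left by $(\operatorname{avg}uu^\top)^{-1}u_i$ and on the right by $v_j^\top(\operatorname{avg}vv^\top)^{-1}$, and average over $i$ and $j$. Both inverses have norm at most $L^2$, so the last relation follows. ∎

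**Lemma C.3.** *Suppose that row $i$ has known entries on a spanning set $S$ of columns of a body $b$. Then $\Delta_{ij}\doteq0$ for every column $j$ of $b$. The same holds with rows and columns exchanged.*

*Proof.* Let $w:=H_b^\top\hat u_i-u_i$. By Lemma C.2, $\Delta_{ij}\doteq\langle w,v_j\rangle$ for every column $j$ of $b$. So $\langle w,v_j\rangle\doteq0$ for $j\in S$. Multiplying by $(\operatorname{avg}_Svv^\top)^{-1}v_j$ and averaging over $S$ gives $w\doteq0$. ∎

### C.3 Cores with a Clustered Side

**Lemma C.4.** *If the core has a clustered side, then $|\Delta_{ij}|_\sim\le N^{O(1)}\eta$ on its rectangle.*

*Proof.* By symmetry, assume that the columns are clustered. Each clustered node inherits the matrices that Lemma C.2 gives for its body. Let $G_\bullet,H_\bullet$ be the resulting column functions.

**The deviations.** Choose a column node $b_0$ that minimizes $\|G_\bullet-G_{b_0}\|_\sim$. Put $G:=G_{b_0}$, $H:=H_{b_0}$, and
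$$F:=G_\bullet-G,\qquad W:=H_\bullet-H.$$
The degree-weighted average of $\|G_\bullet-G_b\|_\sim^2$ over the column nodes $b$ equals $2\|G_\bullet-\mathsf JG_\bullet\|_\sim^2$. Also, Lemma C.2 gives $W\doteq-H_\bullet F^\top H$. Therefore
$$\|F\|_\sim\le\sqrt2\,\|F-\mathsf JF\|_\sim,\qquad\|W\|_\sim\le L^{O(1)}(\|F\|_\sim+\eta).\tag{4}$$

Next we define a row function $y$ and vectors $x_i$.

- If the rows are single, let $x_i:=y_i:=\hat u_i-Gu_i$.
- If the rows are clustered, let $y_a:=G_a-G$ at each row node $a$, and let $x_i:=y_au_i$ for $i\in a$.

In both cases $\hat u_i\doteq Gu_i+x_i$. For any row $i$ of the core and any column $j$ in a node $b$, Lemma C.2 gives
$$\Delta_{ij}\doteq\langle\hat u_i-G_bu_i,H_bv_j\rangle\doteq\langle H_b^\top(x_i-F_bu_i),v_j\rangle.\tag{5}$$
Let $\omega:=\|F\|_\sim+\|W\|_\sim+\|y\|_\sim$. In this proof, write $f\approx g$ if $\|f-g\|_\sim\le L^{O(1)}(\sqrt\delta\,\omega+\eta)$.

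**Removing $v$.** Let $w:=(H+W)^\top(x-Fu)$ on $E$. By Eq. (5), $Pw=\psi\langle v,w\rangle\doteq0$. Hence
$$\|w\|_\sim^2\le L^{O(1)}\eta\|w\|_\sim+\big|\widetilde{\mathbb E}\operatorname{avg}_Ew^\top(P-I)w\big|.\tag{6}$$

Call the entries of $F$, $W$ and $y$ *deviations*. Each is a row or column function with $L^{O(1)}$-bounded values and seminorm at most $\omega$. Expand $w^\top(P-I)w$ into $L^{O(1)}$ terms. Up to sign, each term is a product of:

- a function $\theta$ as in Lemma A.4;
- at most two entries of $H$, which are constant on $E$;
- between two and four deviations.

Split the deviations of a term into two nonempty groups. If both sides occur, group them by side, and otherwise split them arbitrarily. Put the entries of $H$ in either group. The term becomes $f\theta g$, where $f=\mathsf Af$ and $g=\mathsf A'g$ for some $\mathsf A,\mathsf A'\in\{\mathsf R,\mathsf C\}$. Each group contains a deviation, so $\|f\|_\sim,\|g\|_\sim\le L^{O(1)}\omega$. Thus
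$$\big|\widetilde{\mathbb E}\operatorname{avg}_Ef\theta g\big|\le\|\mathsf A\theta\mathsf A'\|\,\|f\|_\sim\|g\|_\sim\le L^{O(1)}\delta\omega^2,$$
where the first step follows from Cauchy–Schwarz and Fact B.3, and the second from Part 2 of Lemma A.4.

Eq. (6) now gives $w\approx0$. Since $G_\bullet w\doteq x-Fu$, we obtain
$$x\approx Fu.\tag{7}$$

**Removing $u$.** We claim that $x\approx(\mathsf RF)u$. For single rows, this follows by applying $\mathsf R$ to Eq. (7). For clustered rows, multiplying Eq. (7) by $\varphi^\top$ gives $yQ\approx FQ$. Part 2 of Lemma A.4, with the sides exchanged, then gives
$$y\approx\mathsf R(yQ)\approx\mathsf R(FQ)\approx\mathsf RF,$$
which proves the claim.

The claim and Eq. (7) give $FQ\approx(\mathsf RF)Q$. Therefore
$$F\approx\mathsf C(FQ)\approx\mathsf C\big((\mathsf RF)Q\big)\approx\mathsf C\mathsf RF,$$
where the first and last steps follow from Part 1 of Lemma A.4 with the sides exchanged.

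By Fact B.3 and Eq. (4), $F\approx0$ and $W\approx0$. We also have $y\approx(\mathsf RF)u$ or $y\approx\mathsf RF$, so $y\approx0$. Thus $\omega\le L^{O(1)}(\sqrt\delta\,\omega+\eta)$, and $\omega\le L^{O(1)}\eta$ for large $C_1$. Each value of $F$ or $y$ has seminorm at most $\sqrt{|E|}\,\omega$, so Eq. (5) completes the proof. ∎

## D Planning the Moves

This section is deterministic and does not involve $M$. Let
$$s:=100d,\qquad s_1:=8s,\qquad h:=20s_1,\qquad\beta:=80s_1h,\qquad K_0:=s_1+\beta+1.$$
The *state* is a known set $\Lambda$ and a set of bodies, each with at least $s_1$ rows and $s_1$ columns. Initially $\Lambda=\Omega$ and there are no bodies. We define three moves: absorption, the pin move and the bar move. The plan always takes the first available move in this order, and it stops when none is available.

### D.1 Expander Decomposition

We use the algorithmic form of Cheeger's inequality. Given a connected bipartite multigraph, one can in polynomial time either confirm Condition 3 of Definition A.2 or find a cut of conductance $O(\sqrt\gamma)$.

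**Lemma D.1.** *Let $E$ be a bipartite multigraph with at most $N^4$ edges, and give each node $a$ a threshold $\tau_a\ge0$. In polynomial time we can delete at most $\sum_a\tau_a+|E|/100$ edges so that the following hold.*

- *Each remaining component with an edge satisfies Condition 3, and each of its nodes $a$ has degree at least $\tau_a$.*
- *No deleted edge has both ends in one component.*

*Proof.* Repeat two operations while either applies. If a node has positive degree below its threshold, delete its edges. If Cheeger's algorithm finds a cut in a component, delete the edges of that cut.

The first operation deletes at most $\sum_a\tau_a$ edges in total. For the second, charge $O(\sqrt\gamma)$ to each edge endpoint on the side of smaller volume. The volume of its component at least halves, so each endpoint is charged $O(\log N)$ times. The total is at most $|E|/100$ for small $c_0$. Both operations separate the ends of every edge that they delete. ∎

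### D.2 Absorption and the Pin Move

**Absorption.** Suppose that a vertex outside a body has at least $d$ known entries into it. Add the vertex to the body, and add the resulting positions to $\Lambda$.

Call the state *saturated* if no absorption is available. In a saturated state, distinct bodies share fewer than $d$ rows. Indeed, sharing $d$ rows would force them to have the same columns, and then the same rows. The same holds for columns.

**Lemma D.2** (Pin move). *In a saturated state, let $\mathcal F$ be a nonempty family of bodies. Suppose that each member has at least $s$ rows that lie in other members. Then we can find in polynomial time a plain core whose rectangle is not contained in $\Lambda$. The same holds for columns.*

*Proof.* For each $b\in\mathcal F$, choose $s$ of its columns and join them to all of its shared rows. Let $E$ be the union of these edge sets, with multiplicity, and let $\deg_0$ denote degrees in $E$. A body that contributes an edge at a vertex contributes at least $s$ distinct edges there. So each position at a vertex $t$ has multiplicity at most $\deg_0(t)/s$.

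Apply Lemma D.1 with $\tau_t=\deg_0(t)/100$. Since $s=100d$, every surviving component is a plain core. At most $3\%$ of the edges are deleted, so some row $i$ keeps at least $97\%$ of its edges.

This row has $s$ edges from each of $r\ge2$ bodies. If at most one of these bodies kept $d$ edges at $i$, then at most $s+(r-1)d\le0.51rs$ edges would survive at $i$. So the core containing $i$ has at least $d$ columns in each of two distinct bodies.

If its rectangle were contained in $\Lambda$, saturation would put all of its rows in both bodies. This is impossible, because a core has at least $d$ rows. ∎

The *pin move* adds this rectangle to $\Lambda$. To find $\mathcal F$ when it exists, repeatedly discard a body with fewer than $s$ shared rows, and do likewise for columns.

Suppose that no pin move is available, and let $\mathcal T$ be any family of bodies. Then $\mathcal T$ can be ordered so that each body has fewer than $s$ rows in earlier bodies. Each body therefore has a new row, so there are at most $N$ bodies. If row $i$ lies in $r_i$ members of $\mathcal T$, then
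$$\sum_{i:\,r_i\ge2}r_i\le2\sum_{i:\,r_i\ge1}(r_i-1)\le2s|\mathcal T|.$$
Adding the same bound for columns gives
$$\sum_{b\in\mathcal T}\#\{\text{vertices of }b\text{ in another member of }\mathcal T\}\le4s|\mathcal T|.\tag{8}$$

### D.3 The Bar Move

We make three definitions relative to a vertex set $\mathcal W$.

- A body is *active* if it has at least $s_1$ rows and $s_1$ columns in $\mathcal W$.
- A *pin* is a vertex of $\mathcal W$ that lies in at least two active bodies. The *interior* of an active body consists of its vertices in $\mathcal W$ that are not pins.
- A *bar* is a known position inside $\mathcal W$ that is not inside any active body.

*Peeling* starts with all vertices in $\mathcal W$ and applies the following rules while it can.

- **Rule 1.** Delete a vertex that lies in no active body and meets at most $\beta$ bars.
- **Rule 2.** If an active body has at most $s_1$ pins, and its interior meets at most $\beta$ bars, delete its interior.

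Each rule deletes at least one vertex.

**Lemma D.3** (Bar move). *Suppose that the state is saturated, no pin move is available, and peeling ends with $\mathcal W\ne\emptyset$. Then we can find in polynomial time a core with at least $s_1$ rows and $s_1$ columns that is not contained in any body.*

*Proof.* Let $\mathcal T$ be the family of active bodies, and let $\ell$ be the number of bars. By Eq. (8), at least half of the active bodies have at most $s_1$ pins. The interior of each such body meets more than $\beta$ bars. Interiors are disjoint, so $\ell\ge\beta|\mathcal T|/4$. If $\mathcal T$ is empty, we still have $\ell>0$, because Rule 1 does not apply.

Call a vertex of $\mathcal W$ *heavy* if it meets more than $h$ bars, and *light* otherwise. There are at most $2\ell/h$ heavy vertices. Every light vertex lies in an active body, and we assign it to one such body.

Sort the bars into four classes, according to whether each end is heavy or light. Let $E$ be the largest class, so $|E|\ge\ell/4$. Declare a heavy side single, with threshold $s_1$ at each node. Declare a light side clustered by the assigned bodies, with threshold $s_1h$ at each node. The thresholds sum to at most
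$$\frac{2\ell}{h}\,s_1+2|\mathcal T|\,s_1h\le\frac\ell{10}+\frac\ell{10}\le0.8|E|.$$
So Lemma D.1 leaves a component with an edge.

We check Conditions 1 and 2 of Definition A.2 for this component, with $s_1$ in place of $d$. For a single node, Condition 1 holds because bars are not repeated. Now let $a$ be a clustered node in a body $b$. Each of its vertices meets at most $h\le\deg(a)/s_1$ bars. A vertex joined to $a$ by a bar lies outside $b$, so by saturation it has fewer than $d\le h$ edges to $a$.

Thus the component is a core, and Condition 1 shows that it has at least $s_1$ rows and $s_1$ columns. A body containing it would be active, which is impossible because its edges are bars. ∎

The *bar move* adds the rectangle of this core to $\Lambda$ and makes its vertex set a new body.

**Lemma D.4.** *The plan has $O(N^4)$ moves, never holds more than $N+1$ bodies, and can be computed in polynomial time.*

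*Proof.* Only a bar move creates a body, and there are at most $N$ bodies just before it. This proves the bound $N+1$, and it shows that the multigraph in Lemma D.2 has at most $N^4$ edges.

The set $\Lambda$ grows at most $N^2$ times, and every pin move makes it grow. Consider a run of bar moves during which $\Lambda$ does not change. A body that cannot absorb a vertex stays fixed during this run. Each new body is contained in no older one, so it remains distinct after its own absorptions. Hence the run has at most $N+1$ bar moves.

So there are $O(N^3)$ pin and bar moves, and each body absorbs at most $N$ vertices. ∎

### D.4 The Final State

When the plan stops, the state is saturated and peeling ends with $\mathcal W=\emptyset$.

**Lemma D.5.** *Let $K\ge K_0$, and let $\Lambda$ be the final known set.*

- *Part 1. $\mathrm{cl}_K(\Omega)\subseteq\Lambda$.*
- *Part 2. If $\Omega$ is $K$-vertex-connected, then $\Lambda=[m]\times[n]$.*

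*Proof.* **Proof of Part 1.** Suppose that $e\notin\Lambda$ and that a stress $Y$ on $\Lambda\cup\{e\}$ has $Y_e\ne0$. We show that after each peeling step there is such a stress supported inside $\mathcal W$. This is a contradiction once $\mathcal W$ is empty. We use the fact that any $K$ of the $p_i$, and any $K$ of the $q_j$, are linearly independent.

Under Rule 1, the deleted vertex meets at most $\beta+1\le K$ positions in the support of $Y$. The stress equation at that vertex forces all these values to be zero.

Under Rule 2, let $b$ be the body, $S$ its set of pins, and $\mathcal I$ its interior. Let $\mathcal E$ be the set of positions in the support of $Y$ that meet $\mathcal I$ and are not inside $b$. Each of them is a bar or is $e$, so $|\mathcal E|\le\beta+1$.

We first show that $\mathcal E$ is empty. Suppose $(i_0,j_0)\in\mathcal E$, and note that neither end lies in $S$. Since $s_1+\beta+1\le K$, there is a vector $a\in\mathbb R^K$ with $\langle a,p_{i_0}\rangle=1$ and $\langle a,p_i\rangle=0$ for every other row $i$ in $S$ or on $\mathcal E$. Choose $a'$ in the same way for the columns.

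The matrix with entries $Y_{ij}\langle a,p_i\rangle\langle a',q_j\rangle$ has zero row and column sums. Add its row sums over $b$ and subtract its column sums over $b$. Positions inside $b$ cancel. Any other position that contributes either meets $S$ or lies in $\mathcal E$, so only $(i_0,j_0)$ remains. This gives $Y_{i_0j_0}=0$, a contradiction.

Let $Y^b$ be the restriction of $Y$ to $b$, and let $\mathbf p,\mathbf q$ be the matrices with rows $p_i,q_j$. Since $\mathcal E$ is empty, $Y^b\mathbf q$ is supported on the rows in $S$, and $\mathbf p^\top Y^b$ is supported on the columns in $S$.

Choose $\Pi\in\mathbb R^{m\times K}$, supported on the rows in $S$, such that $\Pi p_i$ is the $i$-th standard basis vector for every row $i\in S$. Choose $\Pi'\in\mathbb R^{n\times K}$ in the same way for the columns. The two support properties give
$$Y':=\Pi\mathbf p^\top Y^b\mathbf q\,\Pi'^\top=Y^b\mathbf q\,\Pi'^\top=\Pi\mathbf p^\top Y^b.$$
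They also give $Y'\mathbf q=Y^b\mathbf q$ and $\mathbf p^\top Y'=\mathbf p^\top Y^b$. The matrix $Y'$ is supported inside $S\subseteq b$, hence on $\Lambda$. Therefore $Y-Y^b+Y'$ is a stress on $\Lambda\cup\{e\}$ that avoids $\mathcal I$ and has the same value at $e$.

**Proof of Part 2.** Consider the first peeling step. Every degree is at least $K>\beta$, so this step applies Rule 2 to some body $b$. Take the pins of $b$ together with the outer ends of the bars at its interior. These are at most $s_1+\beta<K$ vertices, and they separate the interior from all remaining vertices.

By connectivity, there are no remaining vertices. So at most $\beta$ vertices lie outside $b$. By saturation, such a vertex would have degree less than $\beta+d\le K$. Hence $b$ contains every vertex. ∎

## E Proofs of the Main Results

*Proof of Theorem 4.1.* We have $K_0=O(d^2)\le(2k\log N/\sigma)^C$, so Lemma D.5 gives the first two claims. If $d>N$, the plan has no moves and nothing remains to prove.

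The plan depends only on $\Omega$ and the parameters. So all of its cores, bodies and absorption sets are fixed before $U$ and $V$ are drawn. By Lemma D.4, there are $O(N^4)$ of them. By Section A.2, with probability at least $1-N^{-10}$, all these cores are balanced and all these sets are spanning. Assume this event.

We show by induction that $|\widetilde M_{ij}-M_{ij}|\le\eta$ on $\Lambda$. If this holds before a move, the input to the program is valid, and Lemma B.2 finds a feasible $\widetilde{\mathbb E}$. At each new position,
$$\big|\widetilde{\mathbb E}\langle\hat u_i,\hat v_j\rangle-M_{ij}\big|\le|\Delta_{ij}|_\sim\le N^{O(1)}\eta,$$
where the first step follows from Cauchy–Schwarz, and the second from Lemma C.1, C.3 or C.4. For large $C_3$, the invariant therefore holds after rounding and updating $\eta$.

At most $N^2$ moves add positions, so $\eta\le\epsilon$ throughout. Also $\log(1/\eta)=O(N^2\log N+\log(1/\epsilon))$, which gives the running time. Outside the good event, we stop the ellipsoid method at the same time bound. ∎

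*Proof of Theorem 4.2.* Take $T=\lceil C_4dN\log^2N/\alpha\rceil$ samples, for a large constant $C_4$.

**The algorithm.** Start with the simple graph of distinct sampled positions. While it has more than $2dN$ edges, apply Lemma D.1 with all thresholds equal to $d$. Set aside the resulting plain cores, and continue with the deleted edges. Each round passes on at most a $0.51$ fraction of the edges, so there are $O(\log N)$ rounds. The sampled positions are independent of $U$ and $V$, so all cores are balanced with probability at least $1-N^{-15}$.

For each core, solve the program with its edges as $\Lambda$ and with no bodies. At a sampled position, output an observed value. At any other position, output $\widetilde{\mathbb E}\langle\hat u_i,\hat v_j\rangle$ from the earliest core whose rectangle contains it, or zero if there is none. By the last claim of Lemma D.1, the earliest core whose rectangle contains an edge of a core is that core itself.

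**The accurate set.** Lemma C.1 gives $\|x\|_\sim+\|z\|_\sim\le\omega$ in every core, for some $\omega=L^{O(1)}\eta$. Let
$$\lambda:=\omega\sqrt{2T/(\alpha dN)}\le L^{O(1)}\eta/\alpha.$$
Call a row of a core *bad* if $|x_i|_\sim>\lambda$, and a column *bad* if $|z_j|_\sim>\lambda$. By Markov's inequality, at most an $\omega^2/\lambda^2$ fraction of the edges of each core have a bad end.

Let $\mathcal G$ consist of:

- the at most $2dN$ edges left at the end;
- the at most $dN$ positions sampled more than $T/(dN)$ times;
- all positions in a core's rectangle that have no bad end in the earliest such core.

By Eq. (1), the output has error at most $L^{O(1)}\eta/\alpha$ on $\mathcal G$. The number of samples outside $\mathcal G$ is at most
$$\frac{\omega^2}{\lambda^2}\cdot T\cdot\frac{T}{dN}=\frac{\alpha T}{2}.$$

**Generalization.** The set $\mathcal G$ is described by at most $3dN$ positions, together with one label and one bit per vertex in each round. So it belongs to a fixed family of $2^{O(dN\log^2N)}$ sets. Suppose that the complement of a fixed set has $\mathcal D$-measure above $\alpha$. By the Chernoff bound, that complement receives at most $\alpha T/2$ samples with probability at most $e^{-\alpha T/8}$. For large $C_4$, a union bound shows that $\mathcal D(\mathcal G)\ge1-\alpha$, except with probability $N^{-15}$. ∎

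*Proof of Theorem 1.1.* Write each perturbed row as $\bar u+\rho g$, with $g\sim\mathcal N(0,I_k)$. Let $r:=\sqrt k+5\sqrt{\log N}$. By Gaussian concentration, all $N$ vectors $g$ have norm at most $r$ with probability at least $1-N^{-10}$.

Conditioned on this event, these vectors are independent, have mean zero, and have covariance at least $I/2$. So each row has norm at most $1+r$ and second moment matrix at least $\rho^2I/2$. After both factors are divided by $1+r$, Assumption 3.1 holds with $\sigma=\rho/(\sqrt2(1+r))$.

Parts 1 and 2 follow from Theorem 4.1. Part 3 follows from Theorem 4.2 with $\alpha=0.01$, by reading each observed entry to $O(\log(K/\epsilon))$ bits. ∎
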